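# THREE QUARTERS OF A DERIVATIVE: THE CRITICAL ORDER OF THE PENALTY IN CURRENT STATUS REGRESSION

Claude

*Autonomous unpublished manuscript*

We ask how weak a roughness penalty can be if the penalized maximum likelihood estimator of the slope in current status regression is to be efficient. Known results penalize the second derivative of the error distribution function. We use the squared Sobolev seminorm of order $s\in(1/2,1]$ with a nonrandom weight $\lambda_n^2\to0$. The design density is bounded above and below on a compact convex support, and the error density is positive and Lipschitz. If $s>3/4$ and the conditional mean of the covariate given the index is uniformly Lipschitz, then the estimator is efficient whenever $n^{-s/3}\ll\lambda_n\ll n^{-1/4}$. For a class of designs that includes the uniform distribution on a disc, with nonzero slope, this condition on $\lambda_n$ is necessary. For these designs no smoothing parameter gives efficiency when $s\le3/4$. The lower bound rests on a theorem for arbitrary nonrandom penalties: an estimator whose fits near the true slope exceed the true log likelihood by order $n^{1/3}$ is not efficient.

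*Key words:* Binary choice, penalized likelihood, profile likelihood, Riesz energy, semiparametric efficiency.

*AMS Subject Classification:* 62G20, 62N02, 62F12.

## 1. Introduction

Let $Y=\theta Z+\varepsilon$, where $Z$ is real and the error $\varepsilon$ has an unknown distribution function $F$. We learn only whether $Y$ lies below an inspection variable $C$, and $(C,Z)$ is independent of $\varepsilon$. The data are $n$ independent copies of $X=(\Delta,Z,C)$, with $\Delta=1\{Y\le C\}$. The average log likelihood is

$$L_n(\theta,F)=\frac1n\sum_{i=1}^n\log p_{\theta,F}(X_i),\qquad p_{\theta,F}(x)=F(c-\theta z)^\delta\big(1-F(c-\theta z)\big)^{1-\delta}.$$

Murphy, Van der Vaart and Wellner [15] proved that subtracting $\lambda_n^2\int (F'')^2$ from $L_n$ leads to an efficient estimator of $\theta$. They remarked that two derivatives seemed to be the least that their method could work with, and pointed out that the efficient score contains $F'$.

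In this paper we determine how far the order of the penalty can be lowered. Under the conditions of Section 3 one derivative is enough. So is every fractional order above $3/4$, although a penalty of order below one does not even force $F$ to have a density. At order $3/4$ efficiency can fail for every sequence of smoothing parameters tending to zero.

## 2. History and Related Work

In econometrics the model is called the binary choice model. Cosslett [4, 5] proved consistency of the maximum likelihood estimator and computed the information bound, which Klein and Spady [9] attained with kernel smoothing. Groeneboom and Hendrickx [7] obtained $\sqrt n$-consistent and nearly efficient estimators from score equations. Balabdaoui and Groeneboom [1] discuss related estimators in the monotone single index model.

The closest results are those of [15] and of Kuchibhotla and Patra [10]. The latter treat least squares in the single index model and require less smoothness of the true link. Both papers penalize the second derivative, with $n^{-2/5}\lesssim\lambda_n\ll n^{-1/4}$. Kuchibhotla, Patra and Sen [11] impose convexity and a Lipschitz bound instead. In each case the derivatives of the fitted functions lie in a Donsker class, which the penalties used here do not ensure. Penalization under monotonicity is also the subject of Mostallino's thesis [13]. We know of no earlier efficiency theorem for a Sobolev penalty of order at most one in this model, and of no lower bound on the order.

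Several of our ideas have precedents. The deformation in Section 5.2 is the least favorable submodel of [15], and the resulting expansion has the form studied by Murphy and Van der Vaart [14]. Conditioning a refitted score on the indices and responses is used for Gaussian designs by Xu, Jia, Chen and Chen [19]. Section 5.1 adapts Nirenberg's difference quotient method from elliptic regularity theory, and Section 6.1 uses an interpolation of Lindeberg–Russo type. Cattaneo, Crump and Jansson [3] showed that small bandwidths inflate the variance of average derivative estimators, which are explicit $U$-statistics. Theorem 3.4 gives a related conclusion without any expansion of the estimator. It is also close in spirit to Klaassen's theorem [8] that efficient estimation requires an estimable influence function.

## 3. Estimators

Let $\mathcal F$ be the set of nondecreasing right-continuous functions $F:\mathbb R\to[0,1]$. Thus mass at $\pm\infty$ is allowed. For $1/2<s\le1$ and $g$ of bounded variation put

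$$J^2(g)=\frac1{2\pi}\int|\omega|^{2s-2}\Big|\int_{\mathbb R}e^{i\omega u}\,dg(u)\Big|^2d\omega,$$

and let $\langle\cdot,\cdot\rangle$ be the corresponding bilinear form. This is the squared Sobolev seminorm of order $s$. For $s=1$ it is $\int(g')^2$. For $s<1$ it is a Riesz energy ([12], Lemma 12.12):

$$J^2(F)=\iint k(u-v)\,dF(u)\,dF(v),\qquad k(u)=c_s|u|^{1-2s},\quad c_s>0.\tag{3.1}$$

For $s=1$ we read $k$ as the Dirac mass. Given nonrandom numbers $0<\lambda_n\to0$, the estimator $(\hat\theta,\hat F)$ maximizes

$$L_n(\theta,F)-\lambda_n^2J^2(F)$$

over $\Theta\times\mathcal F$.

Write $U_\theta=C-\theta Z$ and $U=U_{\theta_0}$. Let $D_\theta$ be the support of $U_\theta$, and let $h_\theta(u)=\mathrm E(Z\mid U_\theta=u)$. The following assumptions are in force throughout.

*The set $\Theta$ is a compact interval with $\theta_0$ in its interior. The support $K$ of $(C,Z)$ is compact and convex, and $(C,Z)$ has a Lebesgue density that is bounded away from zero and infinity on $K$. On a compact interval $D$ whose interior contains every $D_\theta$, we have $0<F_0<1$, and $F_0$ has a positive Lipschitz density $f_0$.*

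With $Q(\delta,p)=(\delta-p)/(p(1-p))$, the efficient score function at $(\theta,F_0)$ is

$$\tilde\ell_\theta(X)=-\big(Z-h_\theta(U_\theta)\big)f_0(U_\theta)\,Q\big(\Delta,F_0(U_\theta)\big).$$

Let $\tilde I=\mathrm E\tilde\ell_{\theta_0}^2>0$. An estimator is called *efficient* if

$$\sqrt n(\hat\theta-\theta_0)=S_n+o_P(1),\qquad S_n=\frac1{\tilde I\sqrt n}\sum_{i=1}^n\tilde\ell_{\theta_0}(X_i).$$

Equivalently, it is regular with limit law $N(0,\tilde I^{-1})$ ([16], Lemma 25.23).

**Theorem 3.1.** *The estimator exists, and $\hat\theta-\theta_0=O_P(\rho_n)$ for $\rho_n=n^{-1/3}+\lambda_n^{4/3}$.*

The main results concern the condition

$$n^{s/3}\lambda_n\to\infty,\qquad n^{1/4}\lambda_n\to0,\tag{3.2}$$

which can be met if and only if $s>3/4$.

**Theorem 3.2.** *Let $3/4<s\le1$. Suppose that $h_\theta$ is Lipschitz on $D_\theta$, uniformly for $\theta$ near $\theta_0$. If (3.2) holds, then $\hat\theta$ is efficient.*

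**Theorem 3.3.** *Let $1/2<s\le1$. Suppose that the conditional law of $Z$ given $U$ is symmetric about $z_0+\kappa U$, for constants $z_0$ and $\kappa\ne0$. If $\hat\theta$ is efficient, then (3.2) holds. In particular, for $s\le3/4$ no nonrandom sequence $\lambda_n\to0$ makes $\hat\theta$ efficient.*

For example, let $(C,Z)$ be uniform on the unit disc and let $\theta_0\neq0$. Then $h_\theta(u)=-\theta u/(1+\theta^2)$, and both theorems apply. Thus (3.2) is necessary and sufficient for efficiency, for every $F_0$ satisfying our assumptions.

The last theorem is the main step towards Theorem 3.3. It requires neither symmetry of the design nor convexity of the penalty. Infinite penalties are allowed, so that sieves and shape constraints are included.

**Theorem 3.4.** *Let $\Pi_n:\mathcal F\to[0,\infty]$ be nonrandom Borel functions such that $L_n-\Pi_n$ attains a finite maximum on $\Theta'\times\mathcal F$ for every closed interval $\Theta'\subset\Theta$. Suppose that there are $c_0,t_0>0$ such that, with probability tending to one,*

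$$L_n(\theta,F)\ge L_n(\theta_0,F_0)+c_0n^{-2/3}\tag{3.3}$$

*whenever $|\theta-\theta_0|\le t_0/\sqrt n$ and $F$ maximizes $L_n(\theta,\cdot)-\Pi_n$. Then the estimator of $\theta$ obtained by maximizing $L_n-\Pi_n$ is not efficient.*

The threshold has a simple informal explanation. The penalty smooths at the bandwidth $\lambda_n^{1/s}$, which must be large relative to $n^{-1/3}$ to prevent (3.3). The penalty also biases the slope by an amount of order $\lambda_n^2$, which must be small relative to $n^{-1/2}$.

Unlike [15], we require a design density that is bounded below on a convex set, and we do not treat data-dependent $\lambda_n$. We make no claim about the exact rate of $\hat\theta$ when $s\le3/4$.

The theorems are proved in the order 3.1, 3.2, 3.4, 3.3, one in each of the remaining sections. We first fix notation and give two technical lemmas.

We write $P_0$ and $p_0$ for the true law and density, $\mathbb P_n$ for the empirical measure, and $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$. The norms of $L_2(P_0)$, $L_2(\mathbb P_n)$ and Lebesgue $L_2$ are $\|\cdot\|$, $\|\cdot\|_n$ and $\|\cdot\|_2$. For a function $g$ on $\mathbb R$ we put $\|g\|_\theta=\|g(U_\theta)\|$ and $\|g\|_{n,\theta}=\|g(U_\theta)\|_n$. The symbol $\lesssim$ hides constants that do not depend on $n$, $\theta$ or $F$, and $n$ is always large. Finally,

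$$\gamma_n=\frac{\log n}n,\qquad \xi=Q(\Delta,F_0(U)),\qquad a_{\theta,F}=F(U_\theta)-F_0(U).$$

**Lemma 3.5.** *Let $g$ be right-continuous and of bounded variation. If $A$ runs through a partition of $\mathbb R$ into intervals of length $r$, then $\sum_A(\operatorname{osc}_Ag)^2\lesssim r^{2s-1}J^2(g)$.*

*Proof.* For $s=1$ use the Cauchy–Schwarz inequality. For $s<1$, Plancherel's theorem shows that $J^2(g)$ is a multiple of $\iint(g(u)-g(v))^2|u-v|^{-1-2s}\,du\,dv$. The rescaled fractional Morrey inequality ([6], Theorem 8.2) bounds $(\operatorname{osc}_Ag)^2$ by a multiple of $r^{2s-1}$ times this integral over $A\times A$. □

Let $\mathcal A$ be the class of functions $a=G_1(U_\theta)+G_2(U)$, where $\theta\in\Theta$ and the suprema and total variations of $G_1,G_2$ are bounded by a fixed large constant.

**Lemma 3.6.** *Let $I\subset\{1,\dots,n\}$ be determined by the $(C_i,Z_i)$, and put $\|a\|_I^2=n^{-1}\sum_{i\in I}a_i^2$, where $a_i=a(X_i)$. With probability $1-O(n^{-2})$, for all $\theta$, all intervals $A$ and all $a\in\mathcal A$:*

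(i) $\mathbb P_n(U_\theta\in A)\lesssim|A|+\gamma_n$;

(ii) $\|a\|_n\lesssim\|a\|+n^{-1/3}$ *and* $\|a\|\lesssim\|a\|_n+n^{-1/3}$;

(iii) $n^{-1}\big|\sum_{i\in I}\xi_ia_i\big|\lesssim(|I|/n)^{1/4}(\|a\|_I/n)^{1/2}+\gamma_n^{1/2}\|a\|_I$.

*Proof.* For (i), apply Chernoff's bound to intervals of length $\gamma_n$ and a grid of slopes of mesh $1/n$.

Bounded monotone functions have $L_2$ bracketing entropy $O(1/\epsilon)$ under any probability measure ([17], Theorem 2.7.5). As in [15], Section 7.1, so does $\mathcal A$ under $P_0$. By Lemma 3.4.2 of [17], its Rademacher complexity at radius $x\ge n^{-1/3}$ is $O(\sqrt{x/n})$. The class is bounded and star-shaped. Theorem 14.1 of [18] therefore gives $\big|\|a\|_n^2-\|a\|^2\big|\le\frac12\|a\|^2+O(n^{-2/3})$, off an event whose probability is exponentially small in $n^{1/3}$. This proves (ii).

For (iii), condition on the design, so that the $\xi_i$ are independent, bounded and centered. The points $U_{\theta,i}$ have $O(n^2)$ orderings. For each ordering, the vectors $(a_i)_{i\in I}$ have Euclidean entropy $O(|I|^{1/2}/\epsilon)$. Dudley's inequality in its tail form bounds $|\sum_I\xi_ia_i|$ on the ball of radius $x$ by a multiple of $|I|^{1/4}x^{1/2}+x\sqrt{\log n}$, with probability $1-O(n^{-5})$. Take a union over the orderings and over dyadic $x\ge n^{-1/2}$. For shorter vectors use Cauchy–Schwarz. □

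We need only finitely many sets $I$, and we write $\Omega_n$ for the event on which the lemma holds for all of them. Put $\Lambda_n(\theta,F)=L_n(\theta,F)-L_n(\theta_0,F_0)$ and $a=a_{\theta,F}$. The ratio $p_{\theta,F}/p_0=1+\xi a$ is bounded. Hence there are $c_1,c_2>0$ such that, on $\Omega_n$,

$$\Lambda_n(\theta,F)\le\mathbb P_n\xi a-c_1\|a\|_n^2\le O(n^{-2/3})-c_2\big(\|a\|_n^2+\|a\|^2\big).\tag{3.4}$$

If $\|a\|_\infty$ is small, then also

$$\Lambda_n(\theta,F)\ge\mathbb P_n\xi a-O(\|a\|_n^2).\tag{3.5}$$

Moreover, $\|a\|^2\ge\mathrm E\operatorname{var}(F_0(U)\mid U_\theta)\gtrsim(\theta-\theta_0)^2\,\mathrm E\operatorname{var}(Z\mid U_\theta)$. The last expectation is bounded below because $K$ contains a disc. It follows that

$$|\theta-\theta_0|+\|F-F_0\|_\theta\lesssim\|a_{\theta,F}\|.\tag{3.6}$$

## 4. Proof of Theorem 3.1

Let $T_rg(u)$ be the average of $g$ over $[u-r,u+r]$, and let $r_0=1/(n\log n)$. For later use we consider the criterion

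$$L_n(\theta,TF)-\lambda_n^2J^2(F),\tag{4.1}$$

where $T$ is either the identity or $T_{r_0}$.

Moving the mass outside $D$ to $\pm\infty$ preserves the likelihood and lowers the penalty, by (3.1). Comparison with $F\equiv1/2$ shows that we may also assume $\lambda_n^2J^2(F)\le\log2$. These functions form a compact set for the uniform norm, by Lemma 3.5 and Fatou's lemma, and (4.1) is upper semicontinuous. So maxima exist over every closed set of slopes. For fixed $\theta$ the maximizer is unique, since $J^2$ is strictly convex modulo constants and $L_n$ is strictly concave in the fitted values.

4.1. A LOWER BOUND FOR THE PENALTY. Let $F^0_\theta$ be the continuous function that equals $F_0$ on $D_\theta$ and is constant on either side of it.

**Lemma 4.1.** *For small $\mu>0$ there is $F_\theta^*\in\mathcal F$ with $\|F_\theta^*-F^0_\theta\|_\infty\lesssim\mu^{1/2}$, whose density $f_\theta^*$ is at most $f_01_{D_\theta}$ and equals it off a set of length $O(\mu^{1/2})$, such that for every $F\in\mathcal F$ with $J(F)<\infty$,*

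$$J^2(F)-J^2(F_\theta^0)\ge J^2(F-F_\theta^*)-O\big(\mu^{1/2}+\mu^{-1/2}\|F-F_0\|_\theta\big).$$

*Proof.* Choose the origin so that $D_\theta=[0,L]$. The density of $U_\theta$ is comparable to the length $q$ of the corresponding chord of $K$, which is a concave function. For $x\le L/2$, concavity gives $q(x)\gtrsim x$, and $q(x')\le3q(x)$ whenever $x'\le3x$.

Choose $\tau_-\le L/2$ with $\tau_-q(\tau_-)=\mu$, and choose $\tau_+$ in the same way at the right endpoint. Then $\tau_\pm\lesssim\mu^{1/2}$. For $j=1,2$, let $\chi_j$ be the trapezoidal function that vanishes off $[j\tau_-,L-j\tau_+]$ and equals one on $[(j+1)\tau_-,L-(j+1)\tau_+]$. Let $F^*=F^*_\theta$ have density $f^*=f_0\chi_2$ and agree with $F_0$ at $L/2$. Then

$$\|F^*-F_0\|_\theta^2\lesssim(\tau_-^2+\tau_+^2)\mu\lesssim\mu^2.$$

Convolution with $k$ maps bounded functions on $D$ to bounded functions, so $|J^2(F^*)-J^2(F^0_\theta)|\lesssim\mu^{1/2}$.

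The potential $G=k*f^*$ is nonnegative and bounded. From $G'=k*(f^*)'$ we get $\int_D|G'|\lesssim1$, and $|G'|\lesssim1/\tau_-$ on $[0,L/2]$. Hence $\psi=(\chi_1G)'$ satisfies $\int|\psi|\lesssim1$. It vanishes on $[0,\tau_-)$, and on $[\tau_-,L/2]$ it satisfies $|\psi|\lesssim q(\tau_-)/\mu\lesssim q/\mu$. The right half is analogous. Thus $\int\psi^2/q\lesssim1/\mu$.

Since $dF\ge0$ and $\chi_1=1$ on the support of $f^*$,

$$\langle F^*,F-F^*\rangle\ge\int\chi_1G\,d(F-F^*)=-\int\psi\,(F-F^*)\,du\ge-O\big(\mu^{-1/2}\|F-F^*\|_\theta\big).$$

Now expand $J^2(F)$ around $F^*$. □

From now on $\mu=\lambda_n^{4/3}$. After multiplication by $\lambda_n^2$, the remainder in Lemma 4.1 is $O(\mu^2+\mu\|F-F_0\|_\theta)$.

4.2. RATES. Compare $(\hat\theta,\hat F)$ with $(\theta_0,F^0_{\theta_0})$, and note that $|J^2(F^0_\theta)-J^2(F^0_{\theta_0})|\lesssim|\theta-\theta_0|$. By (3.4), (3.6) and Lemma 4.1, on $\Omega_n$,

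$$\|a_{\hat\theta,\hat F}\|^2\lesssim n^{-2/3}+\mu^2+\mu\|a_{\hat\theta,\hat F}\|.$$

So on $\Omega_n$ the estimator lies in $\Theta_n=\{\theta:|\theta-\theta_0|\le M\rho_n\}$, for a constant $M$. This proves Theorem 3.1. □

**Lemma 4.2.** *On $\Omega_n$, for every $\theta\in\Theta_n$, the maximizer $F$ of (4.1) satisfies*

$$\|a_{\theta,TF}\|_n+\|a_{\theta,TF}\|+\|F-F_0\|_\theta+\lambda_nJ(F-F^*_\theta)\lesssim\rho_n.$$

*Proof.* We have $\|a_{\theta,TF^0_\theta}\|_\infty\lesssim\rho_n$. Therefore $\Lambda_n(\theta,TF^0_\theta)\ge-O(\rho_n^2)$, by (3.5) and Lemma 3.6 (iii). Also $\|F-TF\|_\theta^2\lesssim r_0$. Compare $F$ with $F^0_\theta$, and use (3.4), (3.6) and Lemma 4.1. With $a=a_{\theta,TF}$ this gives

$$\|a\|_n^2+\|a\|^2+\lambda_n^2J^2(F-F_\theta^*)\lesssim\rho_n^2+\mu\|a\|.\qquad\square$$

## 5. Proof of Theorem 3.2

We first show that the maximizer is smoother than the penalty requires: it has a density, and this density is consistent. We then differentiate the profile likelihood. At each fixed slope the derivative is a sum of conditionally independent variables. We integrate the resulting moment bound over the slope, so that no Donsker property of the densities is needed.

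**Proposition 5.1.** *Assume (3.2). There are numbers $\eta_n\to0$ such that, on $\Omega_n$, for every $\theta\in\Theta_n$ and both choices of $T$, the maximizer $F$ of (4.1) has a density $f$ on $\mathbb R$, and*

$$J(F)\lesssim1,\qquad\|F-F^0_\theta\|_\infty\le\eta_n,\qquad\|T_{r_0}f-f_0\|_{n,\theta}\le\eta_n.$$

5.1. PROOF OF PROPOSITION 5.1. All bounds are uniform on $\Omega_n$ and in $\theta\in\Theta_n$. Put $\beta=\lambda_n^{1/s}\le\lambda_n$ and $\sigma=(4s-3)/6>0$. Condition (3.2) and $s>3/4$ give $\rho_n=o(\beta)$.

Lemma 4.2 now shows that $J(F-F^*_\theta)\to0$ and $\|F-F_0\|_\theta\to0$. With Lemma 3.5 this proves the first two assertions. In particular, $F$ is bounded away from zero and one.

Lemmas 3.5 and 3.6 (i) give, for every $r>0$,

$$\|g\|_{n,\theta}^2\lesssim\Big(1+\frac{\gamma_n}r\Big)\big(\|g\|_2^2+r^{2s}J^2(g)\big),\qquad\|T_rg\|_{n,\theta}^2\lesssim\Big(1+\frac{\gamma_n}r\Big)\|g\|_2^2.\tag{5.1}$$

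For the first inequality, bound $g^2$ on each interval of length $r$ by its mean and oscillation. For the second, use Jensen's inequality and Fubini's theorem.

Let $\varphi(\omega)=\int e^{i\omega u}dF(u)$ and $m(x)=1-(\sin x)/x\asymp1\wedge x^2$. For $r\le\beta$ put $g=F-T_rF$ and

$$e_r^2=r^{2s}\langle F,g\rangle=\frac1{2\pi}\int|r\omega|^{2s}m(r\omega)\frac{|\varphi(\omega)|^2}{\omega^2}\,d\omega.$$

Since $m(x)(1+|x|^{2s})\lesssim|x|^{2s}$, we have $\|g\|_2^2+r^{2s}J^2(g)\lesssim e_r^2$. The operator $T$ contracts both norms, so $\|Tg\|_{n,\theta}\lesssim(1+\gamma_n/r)^{1/2}e_r$.

The segment from $F$ to $T_rF$ lies in $\mathcal F$. Differentiating (4.1) along it gives

$$2(\beta/r)^{2s}e_r^2\le\frac1n\sum_i\hat Q_i\,Tg(U_{\theta,i}),\qquad\hat Q_i=Q\big(\Delta_i,TF(U_{\theta,i})\big).\tag{5.2}$$

Here $\hat Q_i$ is bounded, and $|\hat Q_i-\xi_i|\lesssim|a_{\theta,TF}(X_i)|$.

If $\gamma_n\le r\le\beta$, Lemmas 3.6 (iii) and 4.2 bound the right side of (5.2) by a multiple of $(e_r/n)^{1/2}+\rho_ne_r$. Thus $e_r\lesssim\rho_n(r/\beta)^{4s/3}$, that is,

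$$e_r/r\lesssim(\rho_n/\beta)(r/\beta)^{2\sigma}.$$

If $r<\gamma_n$, we bound the right side by a multiple of $(\gamma_n/r)^{1/2}e_r$. Since $\lambda_n^{-2}\le n^{2s/3}$, we obtain

$$e_r/r\lesssim\lambda_n^{-2}\gamma_n^{2s-1}(r/\gamma_n)^{3\sigma}\le n^{-\sigma}(\log n)\,r^\sigma.$$

In both cases $e_r/r\le o(1)(r/\beta)^\sigma$. The integral of $|\varphi|^2$ over $1/r\le|\omega|\le2/r$ is $O(e_r^2/r^2)$. Summing over dyadic scales, we find

$$\int_{|\omega|\ge1/r}|\varphi|^2\le o(1)\,(r/\beta)^{2\sigma},\qquad r\le\beta.\tag{5.3}$$

Hence $F$ has a density $f\in L_2$. For the Fourier transform $\varphi^*$ of $f_\theta^*$,

$$\int_{|\omega|\le1/\beta}|\varphi-\varphi^*|^2\lesssim\beta^{2s-2}J^2(F-F^*_\theta)\lesssim\rho_n^2/\beta^2\to0.$$

Since $f^*_\theta\to f_01_{D_{\theta_0}}$ in $L_2$, the integral of $|\varphi^*|^2$ over $|\omega|\ge1/\beta$ also tends to zero. We conclude that $\|f-f_01_{D_\theta}\|_2\to0$.

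Splitting the frequencies at $\sqrt n$ and using (5.3) gives $\|f-T_{\gamma_n}f\|_2^2\lesssim n^{-\sigma/3}$. Now write

$$T_{r_0}f-f_0=T_{r_0}(f-T_{\gamma_n}f)+T_{\gamma_n}T_{r_0}(f-f_01_{D_\theta})+\big(T_{\gamma_n}T_{r_0}(f_01_{D_\theta})-f_0\big).$$

By (5.1), the first two terms have squared $\|\cdot\|_{n,\theta}$-norms $O(n^{-\sigma/3}\log^2n)$ and $o(1)$. The third term is bounded, and is $O(\gamma_n)$ at all but a fraction $O(\gamma_n)$ of the points $U_{\theta,i}$. □

5.2. THE PROFILE LIKELIHOOD. Let $V(\theta)$ and $\bar V(\theta)$ be $n$ times the maximum of (4.1) over $F$, for $T$ equal to the identity and to $T_{r_0}$, respectively. We work on $\Omega_n$ with $\theta\in\Theta_n$.

Monotonicity gives $|T_{r_0}F-F|\le2r_0T_{r_0}f$. Insert each of the two maximizers in the other criterion. Proposition 5.1 then yields

$$\sup_{\Theta_n}|V-\bar V|\lesssim nr_0\to0.\tag{5.4}$$

From here on $T=T_{r_0}$, and $F$ is the corresponding maximizer at $\theta$. On $\Theta_n$ the function $\bar V$ is a maximum of continuously differentiable functions with a common Lipschitz constant. So it is Lipschitz, and almost everywhere

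$$\bar V'(\theta)=-\sum_iZ_iA_i,\qquad A_i=\hat Q_i\,Tf(U_{\theta,i}).$$

Extend $h_\theta$ by constants to a Lipschitz function on $\mathbb R$. Push $dF$ forward by the map $u\mapsto u+\tau h_\theta(u)$. By (3.1), or by a change of variables if $s=1$, this multiplies $J^2(F)$ by $1+O(\tau)$. The derivative of $TF$ at $\tau=0$ is $-T(h_\theta f)$. Both signs of $\tau$ are allowed, so maximality implies

$$\Big|\sum_i\hat Q_i\,T(h_\theta f)(U_{\theta,i})\Big|\lesssim n\lambda_n^2=o(\sqrt n).$$

Furthermore, $|T(h_\theta f)-h_\theta Tf|\lesssim r_0Tf$. Put $B_i=A_i-Q(\Delta_i,F_0(U_{\theta,i}))f_0(U_{\theta,i})$. It follows that

$$\bar V'(\theta)=n\mathbb P_n\tilde\ell_\theta-\sum_i\big(Z_i-h_\theta(U_{\theta,i})\big)B_i+o(\sqrt n).\tag{5.5}$$

By Proposition 5.1, after enlarging $\eta_n$, we have $\sum_iB_i^2\le n\eta_n^2$.

Fix $\theta$. The $B_i$ are functions of $(U_{\theta,j},\Delta_j)_{j\le n}$, and given these variables the $Z_i$ are independent. Let $\bar Z_i=\mathrm E(Z_i\mid U_{\theta,i},\Delta_i)$. Since $F_0(U)=F_0(U_\theta)+O(|\theta-\theta_0|)$, Bayes' formula gives $|\bar Z_i-h_\theta(U_{\theta,i})|\lesssim|\theta-\theta_0|$. Replacing $h_\theta(U_{\theta,i})$ by $\bar Z_i$ in the sum in (5.5) therefore costs $O(n\eta_n|\theta-\theta_0|)$. Define, on the whole sample space,

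$$R_n(\theta)=1\Big\{\sum_iB_i^2\le n\eta_n^2\Big\}\frac1{\sqrt n}\Big|\sum_i(Z_i-\bar Z_i)B_i\Big|+\big|\mathbb G_n(\tilde\ell_\theta-\tilde\ell_{\theta_0})\big|.$$

A conditional variance calculation gives $\mathrm ER_n(\theta)\lesssim\eta_n+\|\tilde\ell_\theta-\tilde\ell_{\theta_0}\|$.

Any uniform limit $h$ of $h_\theta$ as $\theta\to\theta_0$ satisfies $\mathrm E(Z-h(U))\psi(U)=0$ for all continuous $\psi$. By the Arzelà–Ascoli theorem, $h_\theta(U_\theta)\to h_{\theta_0}(U)$. Thus $\sup_{\Theta_n}\mathrm ER_n\to0$. Conditioning on $(C,Z)$ and expanding $F_0(U)$ around $U_\theta$ also gives $P_0\tilde\ell_\theta=-(\theta-\theta_0)(\tilde I+o(1))$.

With $\theta_t=\theta_0+t/\sqrt n$, we have shown that on $\Omega_n$, for almost every $t$ with $\theta_t\in\Theta_n$,

$$\Big|\frac d{dt}\bar V(\theta_t)-\tilde I(S_n-t)\Big|\le R_n(\theta_t)+o(1)(1+|t|).$$

By Fubini's theorem, $\int R_n(\theta_t)(1+t^2)^{-1}dt=o_P(1)$, the integral being over these $t$. Integrating the last display and using (5.4), we obtain

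$$V(\theta_t)-V(\theta_0)=\tilde I\big(tS_n-\tfrac12t^2\big)+o_P(1)(1+t^2),$$

uniformly in $\theta_t\in\Theta_n$. Comparison with $t=0$ shows that $\sqrt n(\hat\theta-\theta_0)$ is tight. Comparison with $t=S_n$ then shows that it equals $S_n+o_P(1)$. □

## 6. Proof of Theorem 3.4

We compare the maxima of the criterion over two short intervals of slopes. If the estimator is efficient, the interval containing $S_n/\sqrt n$ has the larger maximum. We construct a contiguous perturbation of the data that carries $S_n/\sqrt n$ from the first interval to the second, while increasing the advantage of the first.

Replacing $C$ by $C-\theta_0Z$, we assume in this section and the next that $\theta_0=0$. We write observations as $x=(\delta,z,u)$. All arguments apply equally along subsequences.

Fix $0<w\le t$ and put

$$\Theta^{(1)}=n^{-1/2}[t,t+w],\qquad\Theta^{(2)}=n^{-1/2}[-w,0],\qquad\mathcal E_n=\{|S_n+w/2|\le w/4\}.$$

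Let $\epsilon_n\to0$ with $\sqrt n\epsilon_n\to\infty$. Suppose that, with probability tending to one, the maximizers of $L_n-\Pi_n$ over $\Theta^{(j)}\times\mathcal F$ belong to the nonrandom set

$$\mathcal N_j=\{(\theta,F):\theta\in\Theta^{(j)},\ \|a_{\theta,F}\|\le\epsilon_n\},\qquad j=1,2.\tag{6.1}$$

Let $V_j$ be the supremum of $n(L_n-\Pi_n)$ over $\mathcal N_j$. If $\Pi_n(F_0)=\infty$, reset it to a finite number so large that the maximizers over $\Theta^{(1)}$, $\Theta^{(2)}$ and $\Theta$ are unaffected with probability tending to one. Then $V_j$ is always finite. The suprema, and selections of maximizers or near maximizers, can be taken universally measurable ([2], Propositions 7.47 and 7.50).

Let $V_j^-$ be the same supremum with the term $\log p_{\theta,F}(X_n)$ omitted. Let $\Phi_j(x)$ be the value of $V_j-V_j^-$ when $X_n=x$, and put $\phi_j(u)=\Phi_j(1,0,u)$. These functions depend only on $X_1,\dots,X_{n-1}$, and $\phi_j$ is nondecreasing.

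By (3.6) and monotonicity, the functions $F$ occurring in $\mathcal N_j$ tend to $F_0$ uniformly on compact subsets of the interior of $D_0$. Hence

$$\Phi_j(x)=\log p_0(x)+o(1),\tag{6.2}$$

uniformly for $u$ in such a set, for bounded $z$, and over all samples.

**Proposition 6.1.** *For every compact interval $E$ in the interior of $D_0$ there is a constant $M_E$, not depending on $t$ or $w$, with the following property. Let $b=b_n$ be determined by $X_1,\dots,X_{\lfloor n/2\rfloor}$, vanish off $E$, be bounded by $B$, and have Lipschitz constant at most $Bn^{1/3}$. Suppose that, for a constant $y_0$,*

$$\int b\,d\log F_0=-\tilde I(t+w),\qquad\mathrm P\Big(\int b\,d\phi_1\ge y_0\Big)\to1.$$

*If the estimator is efficient, then $\liminf\mathrm P(\mathcal E_n,\ V_1-V_2>y)>0$ for every $y<ty_0-M_EBw$.*

6.1. PROOF OF PROPOSITION 6.1. By convexity, $K$ contains a parallelogram $\{u\in E,\ |z-z_1(u)|\le d\}$, with $z_1$ affine and $d>0$. Take a Lipschitz function $\zeta$ supported on $[-d,d]$, with $\int\zeta=0$ and $\int z\zeta(z)\,dz=-1$. Let $\nu$ be the signed measure on $\{\delta=1\}$ with density $b(u)\zeta(z-z_1(u))$. It annihilates all functions of $u$, and

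$$\int\tilde\ell_0\,d\nu=\int b\,d\log F_0=-\tilde I(t+w).\tag{6.3}$$

Put $\Gamma_j(z,u)=\Phi_j(1,z,u)-\phi_j(u)$, and let $t_1=t$, $t_2=0$. Every $F$ is monotone, and every slope in $\Theta^{(j)}$ is within $w/\sqrt n$ of $t_j/\sqrt n$. Therefore

$$\phi_j\Big(u-\frac{t_jz+w|z|}{\sqrt n}\Big)\le\Phi_j(1,z,u)\le\phi_j\Big(u-\frac{t_jz-w|z|}{\sqrt n}\Big).$$

By (6.2), the variation of $\phi_j$ near $E$ is bounded. It follows that

$$\int_E|\Gamma_j(z,u)|\,du=O(n^{-1/2}).\tag{6.4}$$

It also follows that replacing $\Phi_j(1,z,u)$ by $\phi_j(u-t_jz/\sqrt n)$ changes $\sqrt n\int\Gamma_j\,d\nu$ by $O(Bw)$. After this replacement, Fubini's theorem gives the value $t_j\int b\,d\phi_j+O(n^{-1/6})$, because the density of $\nu$ has Lipschitz constant $O(n^{1/3})$. Hence, for a suitable $M_E$,

$$\sqrt n\int(\Gamma_1-\Gamma_2)\,d\nu\ge t\int b\,d\phi_1-M_EBw-o(1).\tag{6.5}$$

Let $n'=\lfloor n/2\rfloor$. For $0\le\eta\le1$ define a law $\mathrm P_\eta$ of the sample as follows. The first $n'$ observations are drawn from $P_0$. Given these, the others are independent with law $P_0+\eta\sqrt n\,\nu/(n-n')$. The likelihood ratio with respect to $P_0^n$ has second moment at most $(1+O(1/n))^n=O(1)$. So events of vanishing probability also have vanishing $\mathrm P_\eta$-probability, uniformly in $\eta$.

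Put $W=V_1-V_2$ and $y_1=ty_0-M_EBw$. Choose smooth functions $\chi,\psi$ with values in $[0,1]$. Let $\chi$ be nonzero and supported in $[t+w/4,t+3w/4]$. Let $\psi$ be nondecreasing, zero on $(-\infty,y-y_1]$ and one on $[0,\infty)$. Define

$$H(\eta)=\mathrm E_\eta\Psi_\eta,\qquad\Psi_\eta=\chi\big(S_n+\eta(t+w)\big)\,\psi(W-\eta y_1).$$

By efficiency, $W\ge0$ when $\chi(S_n)>0$, off an event of vanishing probability. Thus $\liminf H(0)>0$. Since $\Psi_\eta$ is symmetric in the observations,

$$H'(\eta)=\mathrm E_\eta\big[(t+w)\chi'\psi-y_1\chi\psi'\big]+\sqrt n\,\mathrm E_\eta\int\Psi_\eta(X_1,\dots,X_{n-1},x)\,d\nu(x).$$

In the last integral we may subtract the value of the integrand at $x=(1,0,u)$. Apply the mean value theorem, together with (6.2)–(6.4). The last term becomes

$$\mathrm E_\eta\Big[-(t+w)\chi'\psi+\chi\psi'\sqrt n\int(\Gamma_1-\Gamma_2)\,d\nu\Big]+o(1),$$

where $S_n$ and $W$ are now computed without the $n$th observation. Omitting this observation changes each of them by $o_P(1)$, again by (6.2). The two terms containing $\chi'\psi$ therefore cancel up to $o(1)$.

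Now $\chi\psi'\ge0$, and $\int b\,d\phi_1$ is bounded and at least $y_0$ with probability tending to one. So (6.5) gives $H'(\eta)\ge-o(1)$, uniformly in $\eta$. It follows that

$$\liminf\mathrm P_1(\mathcal E_n,\ W>y)\ge\liminf H(1)>0.$$

The bound on the likelihood ratio transfers this to the true law. □

6.2. CONSTRUCTION OF THE PERTURBATION. Assume (3.3), and put $t=t_0/2$ and $r=n^{-1/3}$. By (3.4), we may take $\epsilon_n$ in (6.1) to be a multiple of $r$. No constant in this subsection depends on $w\le t$.

Choose $(\theta,F)\in\mathcal N_1$, symmetrically in the observations, to attain $V_1$ if possible and to come within $1/n$ of it otherwise. Write $a=a_{\theta,F}$ and $v=F-F_0$. The statements in this subsection hold with probability tending to one.

By (3.3) and (3.4), $\sum_i\xi_ia_i\ge c_0/r$ and $\sum_ia_i^2\lesssim1/r$. Given the unordered sample, the first $n'$ observations form a random subset. Their contribution to $\sum_i\xi_ia_i$ has conditional mean $n'/n$ times the total, and conditional variance $O(1/r)$. So it is at least $c_0/(3r)$. By Lemma 3.6 (iii) we can fix $E$, with $P_0(U\notin E)$ small, such that

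$$\sum_{i\in I}\xi_ia_i\ge\frac{c_0}{4r},\qquad I=\{i\le n':U_i\in E\}.\tag{6.6}$$

By (3.6), the integral of $v^2$ over a fixed neighbourhood of $E$ is $O(r^2)$.

Let $N$ be a large integer. Divide $E$ into equal blocks of length $\asymp Nr$, and each block into $N^2$ equal cells $A$ of length $l\asymp r/N$. Let $\bar v$ be equal on $A$ to the Lebesgue mean $\bar v_A$ of $v$. We make two replacements in (6.6).

First we replace $a_i$ by $\bar v(U_i)$. If $U_i\in A$, then $|a_i-\bar v_A|\le F(A^+)+O(l)$, where $F(A^+)$ is the mass of $A$ and its two neighbours. The mass of an interval of length $r$ is at most $O(r)$ plus the absolute values of the means of $v$ over the two adjacent intervals of that length. Over a grid of such intervals covering $E$, the squared masses therefore sum to $O(r)$. Hence also $\sum_AF(A^+)^2\lesssim r$. Lemma 3.6 (i) gives

$$\|a-\bar v(U)\|_I^2\lesssim lr\lesssim r^2/N.$$

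By Lemma 3.6 (iii), the replacement costs $O(N^{-1/4}/r)$. The sum is now $\sum_A\Xi_A\bar v_A$, where $\Xi_A=\sum_{i\le n'}\xi_i1\{U_i\in A\}$.

Next we truncate the $\Xi_A$ at $\pm N/r$, and subtract from each truncated value the average of the truncated values in its block. Call the result $\tilde\Xi_A$. Given the design, $\mathrm E\Xi_A^2\lesssim nl$ and $\mathrm E\Xi_A^4\lesssim(nl)^2$. Block averaging is an orthogonal projection, so

$$\mathrm E\sum_A(\Xi_A-\tilde\Xi_A)^2\le\frac1{N^2}\sum_A\mathrm E\Xi_A^2+\frac{r^2}{N^2}\sum_A\mathrm E\Xi_A^4\lesssim\frac n{N^2}.$$

The blocks are conditionally independent, and for fixed $N$ the sum has conditional variance $O(r^{-5})=o(n^2)$. Hence the sum itself is $O(n/N^2)$. Since $\sum_A\bar v_A^2\lesssim r^2/l$, replacing $\Xi_A$ by $\tilde\Xi_A$ costs $O(N^{-1/2}/r)$.

Fix $N$ so large that $\sum_A\tilde\Xi_A\bar v_A\ge c_0/(5r)$. Define

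$$b_0(u)=-\frac rl\int_{-\infty}^u\sum_A\tilde\Xi_A1_A(u')\,du'.$$

This function depends only on the first $n'$ observations. It vanishes off $E$ and at the endpoints of the blocks. For every sample it is $O(1)$ and has Lipschitz constant $O(1/r)$. We have shown that

$$-\int b_0'\,v\,du\ge c_0/5.\tag{6.7}$$

6.3. THE EFFECT OF ONE OBSERVATION. We must pass from $\log F$ to $\phi_1$. Put $\Phi^\circ=\Phi_1-\log p_0$ and $g=\log(p_{\theta,F}/p_0)$. For $U_n\in E$ and $u\in E$, the pair $(\theta,F)$ remains a candidate when $X_n$ is replaced by $x$. This gives

$$R(x):=\Phi^\circ(x)-\Phi^\circ(X_n)-g(x)+g(X_n)\ge-1/n.$$

We claim that

$$\mathrm E\Big[1\{U_n\in E\}\int_{u\in E}R\,dP_0\Big]\lesssim r^2.$$

The first two terms of $R$ cancel in this expectation, because $\Phi^\circ$ does not depend on $X_n$. For the third term, $-P_0(g1\{U\in E\})\lesssim\|a\|^2\lesssim r^2$. Indeed $g=\log(1+\xi a)$, the variable $\xi$ is conditionally centered, and $a$ is uniformly small when $U\in E$. For the fourth term, symmetry and Lemma 3.6 give

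$$\mathrm E\,g(X_n)1\{U_n\in E\}\le\mathrm E\,\mathbb P_n\big(\xi a1\{U\in E\}\big)\lesssim r^2.$$

This proves the claim. Together with $R\ge-1/n$, it shows that $\int_{u\in E}|R|\,dP_0=O_P(r^2)$ on $\{U_n\in E\}$.

Restrict this integral to $\delta=1$ and to the parallelogram of Section 6.1. Replacing $\Phi_1(1,z,u)$ by $\phi_1(u)$, and $F(u-\theta z)$ by $F(u)$, costs $O(n^{-1/2})$, by (6.4) and monotonicity. Thus, on $\{U_n\in E\}$,

$$\inf_{\alpha\in\mathbb R}\int_E|\phi_1-\log F-\alpha|\,du=o_P(r).$$

Let $b_1=b_0F_0$. Since $F_0\log(F/F_0)=v+O(v^2)$ on $E$, integration by parts gives, on the same event,

$$\int b_1\,d(\phi_1-\log F_0)=-\int b_1'\log\frac F{F_0}\,du+o_P(1)=-\int b_0'\,v\,du+o_P(1).$$

The left side is independent of $X_n$. By (6.7) it therefore exceeds $c_0/6$ with unconditional probability tending to one.

Fix a Lipschitz function $b_2$, supported in $E$, with $\int b_2\,d\log F_0=1$. By (6.2), $\int b_2\,d\phi_1\to1$. Put

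$$b=Mb_1-\Big(M\int b_1\,d\log F_0+\tilde I(t+w)\Big)b_2.$$

Then $\int b\,d\log F_0=-\tilde I(t+w)$. For a large constant $M$ we also have $\int b\,d\phi_1\ge1$ with probability tending to one. Neither $M$ nor the bound $B$ for $b$ depends on $w\le t$.

Choose $w$ so small that $M_EBw<t$. If the estimator were efficient, Proposition 6.1 would give $\liminf\mathrm P(\mathcal E_n,\ V_1>V_2)>0$. But efficiency also places the estimator in $\Theta^{(2)}$ on $\mathcal E_n$, off an event of vanishing probability, and then $V_2\ge V_1$. This contradiction proves Theorem 3.4. □

## 7. Proof of Theorem 3.3

Suppose that $\hat\theta$ is efficient. We obtain the second condition in (3.2) by reflecting the covariates and applying Proposition 6.1. The first condition then follows from Theorem 3.4. We keep the notation of Section 6, with $\Pi_n=\lambda_n^2J^2$. By Lemma 4.2, we may take $\epsilon_n$ in (6.1) to be a multiple of $\rho_n$.

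7.1. LARGE SMOOTHING PARAMETERS. Suppose that $\sqrt n\lambda_n^2$ is bounded away from zero along a subsequence. Changing the signs of $Z$ and $\theta$ if necessary, assume $\kappa>0$.

Apply Proposition 6.1 with a fixed interval $E$, with $w=t$, and with $b=-2t\tilde Ib_2$. Here $B=O(t)$, and we may take $y_0=-3t\tilde I$. So there is a constant $M$, not depending on $t$, such that

$$\liminf\mathrm P\big(\mathcal E_n,\ V_1-V_2>-Mt^2\big)>0.\tag{7.1}$$

Replace each $Z_i$ by $\check Z_i=2z_0+2\kappa U_i-Z_i$, keeping $U_i$ and $\Delta_i$. The reflected sample has the same law as the original one, and its normalized score is $-S_n$. With $\check\theta=-\theta/(1-2\kappa\theta)$,

$$U_i-\check\theta\check Z_i=\frac{U_i-\theta Z_i+2\theta z_0}{1-2\kappa\theta}.$$

The penalty is translation invariant, and dilation by a factor $d$ multiplies it by $d^{1-2s}$. The profile criterion of the reflected sample is therefore

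$$\check V(\check\theta)=n\max_F\Big(L_n(\theta,F)-(1-2\kappa\theta)^{2s-1}\lambda_n^2J^2(F)\Big).$$

For $\theta\in\Theta^{(2)}$ this is at most $V(\theta)$. For $\theta\in\Theta^{(1)}$, insert the maximizer for the original sample. On $\Omega_n$ its seminorm $J$ is bounded below, by Lemmas 3.5 and 4.2. Hence $\check V(\check\theta)\ge V(\theta)+c_3t$, for a constant $c_3>0$ not depending on $t$.

The estimator is also efficient for the reflected sample. On $\mathcal E_n$, off an event of vanishing probability, $\check V$ is thus maximized at a point $\check\theta$ with $\theta\in\Theta^{(2)}$. Then $V_2\ge V_1+c_3t$. For $t<c_3/M$ this contradicts (7.1). We conclude that $n^{1/4}\lambda_n\to0$.

7.2. SMALL SMOOTHING PARAMETERS. Let $r=n^{-1/3}$, and suppose that $\lambda_n\lesssim r^s$ along a subsequence. We verify (3.3) with $t_0=1$. By Section 7.1, $\mu=\lambda_n^{4/3}=o(r)$.

Take $\asymp1/r$ tent functions $\chi_j$ of height one, on disjoint intervals of length $r$ in $E$. For a small constant $\eta>0$ put

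$$v=\eta r\sum_j\operatorname{sign}\Big(\sum_i\xi_i\chi_j(U_i)\Big)\chi_j.$$

The variable $\sum_j|\sum_i\xi_i\chi_j(U_i)|$ has mean $\gtrsim r^{-1}\sqrt{nr}=n^{2/3}$, by a comparison of second and fourth moments. Its variance is $O(n)$ by the Efron–Stein inequality. So, for some $c_4>0$, we have $\mathbb P_n\xi v(U)\ge c_4\eta r^2$ with probability tending to one.

Let $|\theta|\le n^{-1/2}$. Since $|v'|\le2\eta$, the function $G=F^0_\theta+v$ belongs to $\mathcal F$ for small $\eta$. The difference $a_{\theta,G}-v(U)$ belongs to $\mathcal A$ and is uniformly $O(n^{-1/2})$. By (3.5) and Lemma 3.6 (iii), uniformly in $\theta$,

$$\Lambda_n(\theta,G)\ge\big(c_4\eta-O(\eta^2)-o(1)\big)r^2.$$

Hölder's inequality gives $J^2(v)\le\|v\|_2^{2-2s}\|v'\|_2^{2s}\lesssim\eta^2r^{2-2s}$. The potential $k*(f_01_{D_\theta})$ is uniformly Lipschitz on $E$, so $|\langle F^0_\theta,v\rangle|\lesssim r$. Therefore

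$$\lambda_n^2\big(J^2(G)-J^2(F^0_\theta)\big)\le\big(O(\eta^2)+o(1)\big)r^2.$$

For the maximizer $F$ at $\theta$, Lemmas 4.1 and 4.2 give

$$\lambda_n^2\big(J^2(F)-J^2(F^0_\theta)\big)\ge-O(\mu\rho_n)=-o(r^2).$$

The penalized likelihood of $F$ is at least that of $G$. Combining the last three displays and fixing $\eta$ small, we find $\Lambda_n(\theta,F)\ge c_4\eta r^2/2$. This is (3.3), and Theorem 3.4 contradicts efficiency. Hence $n^{s/3}\lambda_n\to\infty$, and Theorem 3.3 is proved. □
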